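# Exact Computation of Convex Spline Interpolants with Minimal Curvature in Almost Linear Time, and Dual Solvability in the Monotone Case

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The convex or monotone cubic $C^1$-spline of least mean curvature through $n+1$ points is determined by its slopes $m_0,\dots,m_n$. These solve a

**Program P.**
$$\text{Minimize }\sum_{i=1}^nF_i(m_{i-1},m_i)\quad\text{subject to }(m_{i-1},m_i)\in W_i\quad(i=1,\dots,n),\tag{1.1}$$

with strictly convex quadratics $F_i$ and closed convex sets $W_i$. Dietze and Schmidt [4] associate with it the unconstrained

**Program D.**
$$\text{Maximize }\ \Phi(p)=-\sum_{i=1}^nH_i^*(p_{i-1},-p_i)\quad\text{with }p_0=p_n=0,\tag{1.2}$$

where $H_i^*(\xi,\eta)=\sup\{\xi x+\eta y-F_i(x,y):(x,y)\in W_i\}$. Their main theorems say that D is solvable in the convex case if P is feasible, and in the monotone case if the data increase strictly. The slopes are then recovered from
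$$(m_{i-1},m_i)=\nabla H_i^*(p_{i-1},-p_i)\qquad(i=1,\dots,n).\tag{1.3}$$

Both theorems are strengthened here. In the convex case, for every grid and all feasible data, exact solutions of P and D are computed deterministically in
$$O\big(n(\log\log 4n)^2\big)$$
operations (Theorem 7). An operation is an addition, subtraction, multiplication, division or comparison of real numbers, or a pointer manipulation. Bit lengths and rounding errors are not studied, and whether $O(n)$ operations suffice remains open. In the monotone case, strict increase is replaced by a condition which is necessary and sufficient for the solvability of D (Theorem 8). There an exact algorithm of the above kind cannot exist, even if square roots are admitted (Proposition 9).

The convex dual goes back to Burmeister, Hess and Schmidt [3], and general unconstrained duals are treated in [14]. The closest algorithmic result is that of Qi and Qi [10]. They prove finite termination of Newton's method for the convex dual under a regularity condition, without which the method may fail; see also [11]. I know of no published almost linear worst-case bound for the exact solution. Such bounds exist for certain programs in which neighbouring variables interact only through their difference, for example $O(n)$ for total variation denoising (see [6]) and $O(n\log n)$ for Lipschitz isotonic regression [1]. The convex spline problem is not of this form, since each $W_i$ is bounded by two independent linear forms.

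Three known ideas are used below: prune and search [7], balanced trees carrying affine maps [1], and the hull trees of Overmars and van Leeuwen [9]. They are combined in a recursion whose cost is proportional to the number of alternatives it eliminates.

## 2. The Spline Problems and Their Duals

Let $0=x_0<\dots<x_n=1$, $h_i=x_i-x_{i-1}$ and $\tau_i=(y_i-y_{i-1})/h_i$. For the cubic $C^1$-spline with $s(x_i)=y_i$ and $s'(x_i)=m_i$, the integral $\int_0^1s''(x)^2dx$ is the objective of (1.1) with
$$F_i(x,y)=\frac4{h_i}Q(x-\tau_i,y-\tau_i),\qquad Q(x,y)=x^2+xy+y^2 .$$
Convexity of $s$ is expressed [8] by taking for $W_i$ the cone
$$K_i=\{(x,y):2x+y\le3\tau_i\le x+2y\}.$$
Programs P and D are then called PC and DC. If all $\tau_i\ge0$, monotonicity is expressed [5] by taking for $W_i$ the set
$$M_i=\{(x,y)\in R_+^2:x+y-\sqrt{xy}\le3\tau_i\}.\tag{2.1}$$
It is the union of the square $[0,3\tau_i]^2$ and the ellipse $(x+y-3\tau_i)^2\le xy$. The programs are then called PM and DM.

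In both cases $H_i^*$ is finite, convex and differentiable, and its gradient is the maximizer in its definition [4, Section 3]. For $W_i=K_i$ and $c_i=h_i/12$, Proposition 4 of [4] gives
$$H_i^*(-\xi,\eta)=\tau_i(\eta-\xi)+c_i\begin{cases}\xi^2+\xi\eta+\eta^2&\text{for }\xi,\eta\ge0,\\(\xi/2+\eta)^2&\text{for }\xi\le0\le\xi+2\eta,\\(\xi+\eta/2)^2&\text{for }\eta\le0\le2\xi+\eta,\\0&\text{otherwise.}\end{cases}\tag{2.2}$$

**Theorem 1** ([3], [4, Theorems 5 and 7]). *If PC is feasible, DC is solvable. If all $\tau_i>0$, DM is solvable. In either case the primal and dual optimal values agree, and (1.3) turns every dual solution into the unique primal solution.*

## 3. Splitting of Chains

The equations (1.3) will be read as a sequence of relations in the plane. The properties needed are first stated abstractly. Logarithms are to base 2, and all implied constants are absolute.

Order $R^2$ componentwise. A *segment* is a nonempty, closed, convex, totally ordered set; it may be a point or unbounded. A *polygon* is a union of segments $Y_0,\dots,Y_q$ with $\max Y_{k-1}=\min Y_k$ for $1\le k\le q$.

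A *link* is a relation $z\to z'$ on $R^2$ together with a nondecreasing function $R^2\to\{1,\dots,r\}$, $r\le4$, called the *mode*. One of the modes $1$ and $r$ is called *singular*, and all other modes are *regular*. The following is required.

**(L1)** A point $z$ of regular mode $k$ has exactly one successor $T_kz$. The given map $T_k$ is affine, with a nonnegative matrix of positive determinant. The points of mode $k$ are described by at most two given inequalities of different types, each comparing a coordinate of $z$ or $T_kz$ with a constant. Here the *type* consists of the number of the coordinate and the sign $<,\le,>$ or $\ge$.

**(L2)** Let $w$ have a regular mode, $w\to w'$ and $z\to z'$. Then $z\le w$ implies $z'\le w'$, and $z\ge w$ implies $z'\ge w'$.

**(L3)** If $w$ has the singular mode $r$ and $z\ge w$, or the singular mode $1$ and $z\le w$, then every successor of $z$ is a successor of $w$.

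**(L4)** The image of a polygon with $q$ segments is empty or a polygon with at most $q+3$ segments. The image, and a predecessor in the polygon of any given image point, can be computed in $O(q)$ operations.

For example, the *barrier* $z\ge w$ is the link which maps the points $z\ge w$ to themselves (mode 2) and gives the other points no successor (singular mode 1). The barrier $z\le w$ is defined symmetrically.

A *word* $S$ is a finite sequence of links, the $i$th of which carries a range $[\alpha_i,\beta_i]$ of modes containing a regular mode. Its *weight* is $|S|=\sum(\beta_i-\alpha_i)$. A link with $\alpha_i=\beta_i$ is *settled*.

A *chain* $C$ is a segment $Z_0$ followed by a word, subject to two conditions. If $Z_i$ denotes the image of $Z_{i-1}$ under the $i$th link, then all points of $Z_{i-1}$ must have their mode in $[\alpha_i,\beta_i]$. Further, the last of these sets, the *end set* $Z(C)$, must be nonempty. The weight $|C|$ is that of the word. Thus the ranges only record what is known about the modes, and a settled link acts on $Z_{i-1}$ as an affine map.

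A *reduction* of $C$ is a list $(C_0,w_1,C_1,\dots,w_q,C_q)$ of chains and points with
$$Z(C)=\bigcup_kZ(C_k),\qquad w_k=\max Z(C_{k-1})=\min Z(C_k).\tag{3.1}$$
Replacing a member $C_k$ by a reduction of it gives again a reduction of $C$.

Now let the chain $C=PS$ consist of a chain $P$ followed by a word $S$, and let $(P^-,w,P^+)$ be a reduction of $P$. *Trace* $w$ through $S$: put $w^0=w$, let $\kappa_i$ be the mode of $w^{i-1}$ at the $i$th link of $S$, and let $w^i$ be its successor if $\kappa_i$ is regular. At the first singular $\kappa_i$ the trace *stops*. Define words $S^-$ and $S^+$ by giving each regularly passed link the range $[\alpha_i,\kappa_i]$ or $[\kappa_i,\beta_i]$, respectively. All other ranges are kept.

**Proposition 2.** *If the trace does not stop and ends at $w'$, then $(P^-S^-,w',P^+S^+)$ is a reduction of $C$, and $|S^-|+|S^+|=|S|$. If it stops in a mode $r$, then $P^-S^-$ is a chain with end set $Z(C)$. If it stops in a mode $1$, the same holds for $P^+S^+$.*

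*Proof.* Let $Z_i$ and $Z_i^\pm$ be the images of $Z(P)$ and $Z(P^\pm)$ after $i$ links of $S$. Then $Z_i=Z_i^-\cup Z_i^+$. By (L2), $w^i=\max Z_i^-=\min Z_i^+$ as long as $w^i$ is defined. Since modes are nondecreasing, the new ranges are valid. This proves the first assertion.

If the trace stops at link $t$ in mode $r$, then (L3) gives $Z_t^+\subset Z_t^-$. Hence $Z_i^-=Z_i$ for $i\ge t$. The last case is symmetric. ∎

One of the two words is *retained*: the heavier one if the trace does not stop (either one in a tie), and otherwise the one named in Proposition 2. The *loss* $u$ is $|S|$ minus the weight of the retained word. The aim is to split at a cost governed by $u$ rather than by $|S|$.

For this purpose every run of settled links is multiplied out to one affine map. A product of maps keeps pointers to its two factors, empty factors being omitted. The unsettled links are the leaves of a binary tree. The map between two consecutive leaves is kept at the inner node separating them, and the two outer maps are kept apart. Every node $v$ records the weight and the number $s(v)$ of its leaves.

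The trees are weight balanced: each child of $v$ has at least $s(v)/4$ leaves. Two such trees with $s\ge s'$ leaves can be joined, with a given entry between them, by forming $O(1+\log(s/s'))$ new nodes [2, Lemma 3]. Old nodes are never overwritten, so that earlier words remain available. Some further data at the nodes are described in the next proof.

**Proposition 3.** *Let $N\ge2$. A word of at most $N$ links can be stored in $O(N)$ operations. Stored words of weight at most $N$ can be concatenated, or cut before the link at which a prescribed weight is exceeded, in $O(\log^3N)$ operations. If $|S|\le N$, the words and the end point needed in Proposition 2 are obtained in*
$$O\big(d^2u+d^22^{-d}N+\log^3N\big)\tag{3.2}$$
*operations, for every integer $d\ge1$.*

*Proof.* A node $v$ represents the subword from its first leaf to its last. Consider the two *patterns* in which all its leaves take the mode $\alpha_i$, or all take the mode $\beta_i$. A pattern containing a singular mode is flagged as unusable. For a usable pattern the composite affine map is stored at $v$.

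*(a) Testing a pattern.* A point $z$ entering $v$ follows a usable pattern exactly when it satisfies all inequalities from (L1) for the leaves, pulled back along that pattern. The eight types are treated separately. Take a type with sign $\ge$; the others are analogous.

In the coordinates $t=z_1-z_2$, $\omega=z_1+z_2$, each pulled-back inequality has a nonzero normal $(a,b)\ge0$. It therefore bounds $\omega$ from below by an affine function of $t$ with slope $(b-a)/(a+b)$. Together the inequalities read $\omega\ge\varphi_v(t)$, where $\varphi_v$ is the maximum of these functions.

The normals are the first rows, or the second rows, of successive matrix products. If $G$ and $M$ are nonnegative with positive determinants, the rows of $GM$ lie in the cone spanned by the rows of $M$. So along the word the first rows turn counterclockwise and the second rows clockwise. The slopes are thus sorted, in a direction fixed by the type. In particular, the maxima belonging to the two children of $v$ have a monotone difference.

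Store at $v$ a common point of the graphs of these two maxima. If there is none, or if a child has no inequality of this type, record this and record which child determines $\varphi_v$. The graphs are the boundaries of the solution sets. Hence the stored information can be pulled back to the entry coordinates of any ancestor, where the same description applies.

Descending from $v$ and accumulating the affine maps, one can therefore decide at each node in $O(1)$ operations which child gives the maximum at a given $t$. So a pattern is tested in $O(\log 2s(v))$ operations.

*(b) Forming a node.* The common point can be computed within the same bound. One descent finds a slope $\sigma$ separating the slopes of the two children. After subtraction of $\sigma t$, their maxima become a nonincreasing function $f_1$ and a nondecreasing function $f_2$.

Maintain a closed interval $I$, initially $R$, which contains a zero of $f_1-f_2$ if there is any. Maintain also two current nodes which represent $f_1$ and $f_2$ on $I$. A current inner node with no stored abscissa interior to $I$ is replaced by the appropriate child. Suppose both current nodes have interior abscissae $t_1,t_2$.

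- If $f_1(t_1)\le f_2(t_2)$, then $f_1\le f_2$ at $\max(t_1,t_2)$. Make this point the right end of $I$.
- Otherwise $f_1>f_2$ at $\min(t_1,t_2)$. Make this point the left end of $I$.

If one current node is a leaf, both functions are known at the abscissa of the other, and $I$ is cut there. Every cut permits a descent. At two leaves a linear equation gives the common point or shows which function is larger.

Thus a new node costs $O(\log2s(v))$ operations. Summation over a perfectly balanced tree gives $O(N)$. A join costs $O(\log^2N)$, and a cut requires $O(\log N)$ joins. This proves the first two assertions.

*(c) Tracing.* Start at the root. If the point entering $v$ follows a usable pattern, one of $S^\pm$ receives the subtree $v$ and the other receives the composite map. This map also gives the point leaving $v$. Otherwise a leaf is treated directly, while at an inner node the children are treated in turn and the results are concatenated. Call such an inner node *mixed*. After a stop, the remaining subtrees are appended unchanged. The ancestors of the stopping leaf cost $O(\log^3N)$ in total and are disregarded from now on.

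Mark the regularly passed leaves which remain unsettled in the word that is not retained. There are at most $u$ of them. A mixed node $v$ follows neither pattern, so it has $k(v)\ge1$ marked leaves.

Each of the two joins at $v$ forms $O(\log2k(v))$ nodes. For the word not retained, this holds because the trees have at most $k(v)$ leaves. In the retained word all unmarked leaves survive. So either $s(v)<8k(v)$, or both trees have between $s(v)/8$ and $s(v)$ leaves, and the bound holds again. Including the tests at $v$ and its children, the cost of $v$ is $O(\log s(v)\log2k(v))$.

Every leaf lies below at most three nodes with $2^{j-1}<s(v)\le2^j$. Hence there are at most $6N2^{-j}$ such nodes, and their numbers $k(v)$ add up to at most $3u$. Their total cost is $O(\min\{ju,\ j^22^{-j}N\})$. Using the first bound for $j\le d$ and the second for $j>d$ yields (3.2). ∎

## 4. Reduction of Chains

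The following procedure computes a reduction of a chain $C$ of weight $N\ge1$.

**Algorithm R.** If $N\le96$, compute the polygon $Z(C)$ by (L4) and return its segments as chains of weight zero. Otherwise put $B=C$, and repeat the following round while $|B|>3N/4$.

1. Write $B=PS$, where $P$ is the longest initial part with $|P|\le N/16$. Compute recursively a reduction $(P_0,w_1,\dots,w_q,P_q)$ of $P$. Let $P[k,l]$ denote $P$ followed by the barriers $z\ge w_k$ (if $k>0$) and $z\le w_{l+1}$ (if $l<q$). Put $[k,l]=[0,q]$.
2. While $k<l$, put $j=\lceil(k+l)/2\rceil$ and apply Proposition 2 to $P[k,l]S$ with the reduction $(P[k,j-1],w_j,P[j,l])$. Continue with the retained word as $S$ and with its index interval as $[k,l]$. If the trace did not stop, set the other chain aside, together with the end point of the trace.
3. Put $B=P_kS$.

Return the last $B$ and the chains and points set aside, in the order given by the splittings.

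The *gain* $\gamma$ of a call is $N$ minus the largest weight of a returned chain.

**Proposition 4.** *Algorithm R returns a reduction with at most $512$ chains and with $\gamma\ge N/4$. There is an absolute constant $\Lambda$ such that, for every integer $d\ge1$, it uses at most $e(N)\gamma$ operations, where*
$$e(N)=\Lambda d^2\big(2+2^{-d}\log N-N^{-1/2}\big).$$

*Proof.* The function $e$ is increasing and at least $\Lambda d^2$ on $[1,\infty)$. For $N\le96$ at most $1+3\cdot96$ segments arise, at bounded cost, and $\gamma=N$. Let $N>96$ and use induction.

By (3.1), the end set of $P[k,l]$ is $Z(P_k)\cup\dots\cup Z(P_l)$. So Proposition 2 applies in step 2, and step 3 does not change the end set. The output is therefore a reduction.

Since $|P|>N/16-3\ge N/32$, every round lowers $|B|$ by at least $|P|/4\ge N/128$. There are thus at most 32 rounds, each with at most 9 splittings, and at most 289 chains are returned. A chain set aside contains the lighter word, so its weight is at most
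$$N/16+2+N/2\le5N/8.\tag{4.1}$$

Let $A$ be the sum of the differences $|P|-|P_k|$ over the rounds, and let $U$ be the sum of all losses. For the last $B$,
$$A+U=N-|B|\ge N/4 .$$
Before the last round the weight had fallen by less than $N/4$. Hence $A\le N/4+N/16$. Together with $U\le N$ this gives $A+U/16\le3N/8$. By (4.1),
$$\gamma\ge\min\{A+U,\ 3N/8\}\ge\max\{N/4,\ A+U/16\}.\tag{4.2}$$

Each recursive call has gain at most $|P|-|P_k|$. These calls therefore cost at most $e(N/16)A$ in total. By Proposition 3 and $\log^3N=O(\sqrt N)$, all other work is at most
$$\Lambda_0\big(d^2U+d^22^{-d}N+\sqrt N\big)$$
with an absolute constant $\Lambda_0$. Moreover,
$$\big(e(N)-e(N/16)\big)\frac N4=\Lambda d^2\Big(2^{-d}N+\frac34\sqrt N\Big).$$
For $\Lambda\ge16\Lambda_0$ the total cost is consequently at most
$$e(N/16)\Big(A+\frac U{16}\Big)+\big(e(N)-e(N/16)\big)\frac N4 .$$
By (4.2) this does not exceed $e(N)\gamma$. ∎

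Now let a segment $Z_0$ and $n$ links be given, and suppose that the end set meets the axis $X=R\times\{0\}$. With full ranges they form a chain of weight at most $3n$. Apply Algorithm R. Choose the last $k$ for which $w_k$ has a nonpositive second coordinate, or $k=0$ if there is none. By (3.1), $Z(C_k)$ meets $X$. Repeat with $C_k$ until the weight is zero.

The gains of these calls add up to at most $3n$. With $d=\lceil\log\log4n\rceil$, the cost is at most $3n\,e(3n)=O(nd^2)$. The final end set is an affine image of a segment, and a point of it on $X$ is found at once.

To recover the preceding points, let every segment produced in the case $N\le96$ keep a pointer to the chain and the intermediate polygons from which it came. Go backwards from the final point. Use (L4) at unsettled links, and invert the settled links one at a time by unfolding the stored products. On reaching the initial segment of a chain, follow its pointer. Every original link is passed once and every inserted barrier at most once, so the cost bound is preserved. This establishes

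**Theorem 5.** *Let a segment $Z_0$ and $n$ links admit a sequence $z_0\to z_1\to\dots\to z_n$ with $z_0\in Z_0$ and $z_n\in X$. Then such a sequence can be computed in $O(n(\log\log4n)^2)$ operations.*

## 5. Convex Spline Interpolation

Let $W_i=K_i$. For fixed $i$ write
$$c=c_i,\quad a=\tau_i-m_{i-1},\quad b=m_i-\tau_i,\quad \xi=-p_{i-1},\quad\eta=-p_i,$$
and put $g(\xi)=\max\{2\xi,\xi/2\}$. On the four pieces of (2.2), equation (1.3) says that $(a,b)/c$ equals
$$(2\xi+\eta,\ \xi+2\eta),\qquad(\xi/2+\eta,\ \xi+2\eta),\qquad(2\xi+\eta,\ \xi+\eta/2),\qquad(0,0),$$
respectively. Solving for $(b,\eta)$ gives the equivalent description
$$\begin{array}{lll}
\text{I.}&a>0,\ \xi\le0:&b=2a,\quad\eta=a/c-\xi/2;\\
\text{II.}&a\ge2c\xi>0:&b=2a-3c\xi,\quad\eta=a/c-2\xi;\\
\text{III.}&0<a<2c\xi:&b=a/2,\quad\eta=a/c-2\xi;\\
\text{IV.}&a\le0:&b=0,\ \eta\le-g(\xi)\text{ if }a=0;\ \text{ no solution if }a<0.
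\end{array}\tag{5.1}$$

**Proposition 6.** *In the variables $z_i=(-1)^i(m_i,-p_i)$, the relation (5.1) is a link $z_{i-1}\to z_i$ whose singular mode is case IV.*

*Proof.* Let $i$ be odd. For even $i$ both signs, and the numbering of the modes, are reversed. Now $z_{i-1}=(\tau_i-a,\xi)$ and $z_i=-(\tau_i+b,\eta)$. If $z_{i-1}$ increases, then $a$ decreases and $\xi$ increases, so the case number does not decrease.

The matrices in cases I, II and III are
$$\begin{pmatrix}2&0\\1/c&1/2\end{pmatrix},\qquad\begin{pmatrix}2&3c\\1/c&2\end{pmatrix},\qquad\begin{pmatrix}1/2&0\\1/c&2\end{pmatrix},$$
each with determinant 1. These cases are described by $\{a>0,\xi\le0\}$, $\{\xi>0,\eta\ge0\}$ and $\{a>0,\eta<0\}$. This is (L1).

The three affine maps are restrictions of one continuous map $T$ on the half-plane $a\ge0$, given by
$$b=\min\{2a,\max\{a/2,\ 2a-3c\xi\}\},\qquad\eta=a/c-g(\xi).$$
These formulas show that $T$ preserves the order. The successors of a point $z$ with $a=0$ form the vertical half-line rising from $Tz$. Since every point below a regular point is regular, (L2) follows. If $w$ is singular and $z\ge w$ has a successor, then $a=0$ at both points and $Tw\le Tz$. This gives (L3).

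For (L4), note that the points of a polygon with $a>0$ form an initial part of it. If this part is empty, the image is empty, a vertical half-line or a vertical line. Otherwise its closure is cut at no more than two points into pieces on which $T$ is affine, and it is mapped onto a polygon. If singular points remain, the first of them is the end of this closure. By (L3) they contribute just the vertical half-line rising from its image. A predecessor is found by inverting an affine piece, or by choosing a point of the polygon with $a=0$ and $g(\xi)\le-\eta$. ∎

Feasibility of PC can be decided in $O(n)$ operations, as in [15]. Starting with $I_0=R$, one forms the closed intervals
$$I_i=\{y:(x,y)\in K_i\text{ for some }x\in I_{i-1}\}$$
and checks whether $I_n\ne\varnothing$.

Suppose PC is feasible. By Theorem 1 there is a sequence $z_0\to\dots\to z_n$ with $z_0,z_n\in X$. Theorem 5, with $Z_0=X$, computes one. It satisfies (1.3) and $p_0=p_n=0$, and therefore
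$$\frac{\partial\Phi}{\partial p_i}=\partial_2H_i^*(p_{i-1},-p_i)-\partial_1H_{i+1}^*(p_i,-p_{i+1})=m_i-m_i=0\qquad(0<i<n).$$
As $\Phi$ is concave, $p$ solves DC. By Theorem 1, $m$ solves PC. The principal result has now been obtained.

**Theorem 7.** *There is a deterministic algorithm which, for any grid and any data, decides whether PC is feasible and, if so, computes exactly the solution of PC and a solution of DC. It uses $O(n(\log\log4n)^2)$ arithmetic operations, comparisons and pointer manipulations, with an absolute constant. Neither strict feasibility, nor strict complementarity, nor uniqueness of the dual solution is required.*

## 6. Monotone Spline Interpolation

Let $W_i=M_i$ and assume only $\tau_i\ge0$. Then PM is feasible and has a unique solution. Vanishing $\tau_i$ are handled in [4, Section 6] by decomposing PM and changing the dual, which leaves the solvability of DM itself undecided.

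Let $J$ be the set of indices $i$ such that $\tau_i>0$ and a neighbouring value $\tau_{i-1}$ or $\tau_{i+1}$ is zero. Consider the relaxation

**Program PM°.** Program PM with $M_i$ replaced by $R_+^2$ for $i\in J$.

Its unique solution is denoted by $m^\circ$. The condition to be examined is
$$\max\{m^\circ_{i-1},m^\circ_i\}\le3\tau_i\qquad\text{for all }i\in J.\tag{6.1}$$

Two standard facts are needed. First, since the $H_i^*$ are finite everywhere, Fenchel's theorem [12, Theorem 31.1(b)], applied to the separated form of P in [4, Section 3], shows that $\sup\Phi$ is the optimal value of PM. Second, for any program P, any feasible $m$ and any $p$ with $p_0=p_n=0$,
$$\sum_iF_i(m_{i-1},m_i)-\Phi(p)=\sum_i\big[H_i^*(p_{i-1},-p_i)-p_{i-1}m_{i-1}+p_im_i+F_i(m_{i-1},m_i)\big].\tag{6.2}$$
Expansion about the maximizer defining $H_i^*$ shows that the $i$th bracket is at least
$$\frac4{h_i}Q\big(\nabla H_i^*(p_{i-1},-p_i)-(m_{i-1},m_i)\big).\tag{6.3}$$
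The bracket vanishes exactly when
$$(p_{i-1},-p_i)-\nabla F_i(m_{i-1},m_i)\ \text{ is an outer normal of }W_i\text{ at }(m_{i-1},m_i).\tag{6.4}$$
So DM is solvable if and only if some such $p$ satisfies (6.4) for all $i$ at the solution $m$ of PM.

Let $i\in J$. Since $M_j=\{(0,0)\}$ when $\tau_j=0$, feasibility for either PM or PM° forces one of $m_{i-1},m_i$ to vanish. The pair then lies in $M_i$ exactly when the other is at most $3\tau_i$. At such a point $M_i$ and $R_+^2$ have the same normal cone. Indeed, near $(0,y)$ with $y<3\tau_i$ the two sets coincide. At $(0,3\tau_i)$ the ellipse contained in $M_i$ is tangent to the axis, so both cones are generated by $(-1,0)$. The points $(x,0)$ are symmetric.

If DM is solvable, (6.4) therefore holds for the sets of PM° as well. By (6.2), $m$ is optimal for PM°. Hence $m=m^\circ$, and (6.1) follows.

Conversely, (6.1) makes $m^\circ$ feasible for PM, so that $m=m^\circ$. Consider the vector which is $0$ at the ends of all intervals with $\tau_j=0$ and equals a small $\varepsilon>0$ elsewhere. It is feasible for PM° and interior to each of its nonpolyhedral constraints. So the sum rule for subdifferentials [12, Theorem 23.8] applies to PM°. It yields vectors $(\xi_i,\eta_i)$, each the sum of $\nabla F_i$ and an outer normal at $(m_{i-1},m_i)$, with
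$$\xi_1=\eta_n=0,\qquad\eta_i+\xi_{i+1}=0\quad(0<i<n).$$
Then $p_{i-1}=\xi_i$, $p_n=0$ satisfies (6.4) for PM°, and hence for PM. Altogether this proves

**Theorem 8.** *Let $\tau_1,\dots,\tau_n\ge0$. Program DM has a solution if and only if (6.1) holds, and then every solution gives the solution of PM by (1.3). Whether or not (6.1) holds, $\sup\Phi$ equals the optimal value of PM, and along every maximizing sequence the right sides of (1.3) converge to the optimal slopes.*

The assertions about (1.3) follow from (6.2) and (6.3). If all $\tau_i>0$, then $J$ is empty and [4, Theorem 7] is recovered.

For flat data both alternatives occur. Take three equal intervals and $(\tau_1,\tau_2,\tau_3)=(0,1,\theta)$ with $\theta\ge1$. Then $J=\{2\}$. Minimization over $m_2,m_3$ without constraints gives a point feasible for PM°, so
$$m^\circ=\Big(0,\ 0,\ \frac{6+3\theta}7,\ \frac{9\theta-3}7\Big).$$
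Thus DM is solvable precisely for $\theta\le5$.

Finally, the restriction of Theorem 7 to the convex case cannot be removed.

**Proposition 9.** *For $n=2$, $h_1=h_2$ and $(\tau_1,\tau_2)=(1,6)$, the solution of PM cannot be obtained from rational numbers by finitely many arithmetic operations and square roots.*

*Proof.* The polynomial $\pi(\rho)=2\rho^4-14\rho^3+18\rho^2-10\rho+1$ changes sign on $(0,1/2)$. For a root $\rho$ in this interval put
$$\nu=1-\rho+\rho^2,\qquad m_1=3/\nu,\qquad m_0=\rho^2m_1,\qquad m_2=9-m_1/2 .$$
Then $(m_1,m_2)$ is interior to $M_2$. The convex constraint $m_0+m_1-\sqrt{m_0m_1}\le3$ is active, with gradient $(1-1/(2\rho),\ 1-\rho/2,\ 0)$. The gradient of the objective is a positive multiple of
$$\big(2\rho(1+\rho),\ -1+8\rho-6\rho^2,\ 0\big).$$
Adding to this vector the constraint gradient times $4\rho^2(1+\rho)/(1-2\rho)>0$ gives $(0,-\pi(\rho)/(1-2\rho),0)=0$. So $m$ solves PM.

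The number $1/\rho=m_1/(m_0+m_1-3)$ is a root of $t^4-10t^3+18t^2-14t+2$, which is irreducible by Eisenstein's criterion. Modulo 5 this polynomial equals $(t+1)(t^3-t^2-t+2)$, and the cubic has no root. By Dedekind's theorem its Galois group contains an element of order 3. Hence $1/\rho$ lies in no tower of quadratic extensions of the rationals. ∎
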